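# Hankel Matrix Completion Can Underestimate Automaton Size on Every Polynomial Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Balle and Mohri proposed learning weighted automata by completing a finite Hankel matrix from labeled strings and applying the spectral method to the result. The completion step is motivated by the fact that small automata have Hankel matrices of low rank. We show that the converse can fail badly unless the basis indexing the matrix has superpolynomial size. For every $\varepsilon>0$ there are $c>0$ and arbitrarily large samples of $m$ strings of length at most $m$, over three letters, with two properties. Every automaton that fits the labels exactly has more than $m^{1/5}$ states. Yet every basis of size at most $m^{c\log m}$, even one chosen with full knowledge of the target, admits a completion of rank at most $m^{\varepsilon}$. The bound also holds for the width of automata with position-dependent weights, and for that measure the exponent $\log m$ is optimal. We also give deterministic $n$-state targets with labels $\pm1$, and distributions, on which minimum-rank completion over any basis of size $n^{o(\log n)}$, followed by the spectral method, has expected absolute loss at least $1-o(1)$ before truncation, at every sample size.

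## 1 Introduction

Weighted automata are a standard model for real-valued functions of strings, and their size has an algebraic description: the least number of states needed to compute a function is the rank of its infinite Hankel matrix [6, 8]. Balle and Mohri [3] turned this fact into a family of learning algorithms. Each one chooses a finite *basis* of prefixes and suffixes, completes the corresponding Hankel matrix from the labels in the sample, and extracts an automaton by the spectral method. Their regularizers are Schatten norms, with the nuclear norm serving as a substitute for the rank, and any other completion algorithm may be used instead.

The guarantee in [3] concerns one member of this family and bounds the difference between its true and empirical losses. Later work gave algorithm-independent bounds of the same kind [4]. Neither says that the empirical loss is small when a small automaton fits the data. The natural route to such a guarantee is to improve the completion until it approaches rank minimization, and to choose the basis well. This paper examines the end of that route, where the rank is minimized exactly and the basis is the best one of its size.

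Earlier work addresses other links in the chain. Usevich and Comon [20] study when the nuclear norm finds a completion of minimum rank. Kulesza et al. [11] show that the spectral method can behave badly when given fewer states than the target. Basis selection methods [5, 15] look for a block on which the matrix of a given function attains its full rank. Partial realization theory [14] converts a finite Hankel matrix into an automaton when the basis contains all strings up to some length and the rank has stabilized, and such bases are exponentially large. The hardness results of Kearns and Valiant [10] are computational, so they do not restrict a learner that can minimize rank. We know of no earlier lower bound on the gap between completion rank and automaton size that holds for all bases of a given size.

We construct samples of $m$ strings whose labels can be fitted exactly only with $m^{\Omega(1)}$ states, although every basis of size $m^{c\log m}$ admits a completion of rank at most $m^\varepsilon$. For bases of any fixed polynomial size, another choice of parameters lowers the rank to $2^{O(\sqrt{\log m})}$. Nothing is hidden from whoever chooses the basis. It may depend on the target, and it may be a basis whose true entries would let the spectral method recover the target exactly. The failure lies in rank as a criterion for filling in the missing entries.

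The gap arises because a finite Hankel matrix of low rank can solve linear systems whose coefficients are read from the string, which a small automaton in general cannot do. Our construction has two ingredients. The first is a tree of Newton steps for matrix inversion, arranged so that no single inversion affects the result unless the string is inconsistent in many places. The second is a set of random fingerprints that sends all such strings in the basis to zero. The Newton step is classical [18], and related iterations are used for error reduction in derandomization [1]. The fingerprints are of the usual kind [9, 19]. What we contribute is their use in building Hankel completions.

Two complementary results delimit the lower bound. A quasi-polynomial basis closes the gap for automata with position-dependent weights. A polynomial basis suffices for learning from noise-free labels if minimum-rank completion is followed by solving a linear system, in place of the spectral method.

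Section 2 gives definitions and a small example. Section 3 describes the construction, and Section 4 states the bounds. The remaining proofs are in the Appendix.

## 2 Preliminaries

Vectors and matrices are written in bold, $\mathbf M^+$ is the pseudo-inverse of $\mathbf M$, and $\log$ is in base 2.

### 2.1 Hankel Matrices and Completions

Let $\Sigma$ be an alphabet with $k$ letters, $\epsilon$ the empty string, and $\Sigma'=\Sigma\cup\{\epsilon\}$. As in [3], a *basis* is a pair $\mathcal B=(\mathcal P,\mathcal S)$ of finite sets of strings with $\mathcal P=\mathcal P'\Sigma'$ and $\epsilon\in\mathcal P'\cap\mathcal S$. Its *size* is $\sum_{x\in\mathcal{PS}}(|x|+1)$.

A function $h:\mathcal{PS}\to\mathbb R$ defines the *Hankel matrix* $\mathbf H(u,v)=h(uv)$ on $\mathcal P\times\mathcal S$. For $a\in\Sigma'$, the block $\mathbf H_a$ is the $\mathcal P'\times\mathcal S$ matrix $\mathbf H_a(u,v)=h(uav)$.

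Let $Z$ be a sample of pairs $(x,y)\in\Sigma^*\times\mathbb R$ in which equal strings have equal labels. We call $\mathbf H$ a *completion* of $Z$ on $\mathcal B$ if $h(x)=y$ for all $(x,y)\in Z$ with $x\in\mathcal{PS}$. The least rank of a completion is denoted by $\operatorname{rank}_{\mathcal B}(Z)$.

### 2.2 Automata and Read-outs

A *layered automaton of width $s$* computes
$$f(x_1\cdots x_t)=\boldsymbol\alpha^\top\mathbf A_{1,x_1}\cdots\mathbf A_{t,x_t}\boldsymbol\beta_t ,$$
with vectors in $\mathbb R^s$ and matrices in $\mathbb R^{s\times s}$. A *weighted finite automaton* (WFA) with $s$ states is the case in which nothing depends on the position. A lower bound on width is therefore also a lower bound on the number of states. If a WFA with $n$ states fits $Z$, then $\operatorname{rank}_{\mathcal B}(Z)\le n$ for every $\mathcal B$.

A *read-out* of a Hankel matrix $\mathbf H$ is a function given on nonempty strings by
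$$f(x_1\cdots x_t)=\mathbf p^\top\mathbf H_{x_1}\mathbf G_1\mathbf H_{x_2}\cdots\mathbf G_{t-1}\mathbf H_{x_t}\mathbf g_t ,$$
where $\mathbf p$, the $\mathbf G_j$, the $\mathbf g_t$ and $f(\epsilon)$ are arbitrary. The spectral method of [3] returns a read-out with every $\mathbf G_j$ equal to $\mathbf V_n(\mathbf H_\epsilon\mathbf V_n)^+$, where $\mathbf V_n$ holds the top $n$ right singular vectors of $\mathbf H_\epsilon$. The definition covers every $n$, as well as reweighted and regularized variants.

**Lemma 1** *Every read-out of $\mathbf H$ is computed by a layered automaton of width $\max\{1,\operatorname{rank}\mathbf H\}$.*

*Proof.* Assume $\mathbf H\neq0$, and let the columns of $\mathbf V$ be an orthonormal basis of its row space. Then $\mathbf H_a=\mathbf H_a\mathbf V\mathbf V^\top$. Use the transitions $\mathbf p^\top\mathbf H_a\mathbf V$ at position 1 and $\mathbf V^\top\mathbf G_{j-1}\mathbf H_a\mathbf V$ at position $j>1$, with final vectors $\mathbf V^\top\mathbf g_t$. Pad the one-dimensional initial layer with zeros. $\square$

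#### 2.2.1 Example

Let $\Sigma=\{1,\dots,k\}$, and let $Z$ consist of the strings $ababab$ with labels $1/(a+b)$. For a WFA with $s$ states, $f(ababab)$ is a cubic form in the $s^2$ entries of $\mathbf A_b$. As a matrix indexed by $(a,b)$, it therefore has rank at most $s^6$. The Cauchy matrix $1/(a+b)$ is nonsingular, so fitting $Z$ requires $s\ge k^{1/6}$.

Now let $\mathcal P'$ and $\mathcal S$ be the sets of prefixes and suffixes of the sample. For $|x|=6$, put $\omega_j=x_{2j-1}+x_{2j}$ and
$$h(x)=\frac1{\omega_1}+\frac1{\omega_3}-\frac{\omega_2}{\omega_1\omega_3},$$
and let $h=0$ on other lengths. This is a completion of $Z$. Consider its rows of length $t$ and columns of length $6-t$.

- For $t=0,1,2$ we have $\omega_2=\omega_3$, so $h=1/\omega_3$ and the rank is 1.
- For $t=5,6$ we have $\omega_1=\omega_2$, so $h=1/\omega_1$ and the rank is 1.
- For $t=3,4$ the formula is a sum of two products of a row function and a column function.

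Hence $\operatorname{rank}_{\mathcal B}(Z)\le9$ for every $k$. The next section makes this effect survive an arbitrary choice of basis.

## 3 The Construction

In the construction the alphabet is $\{0,1,\#\}$. For an integer $J\ge1$ we write
$$q=2^J,\qquad K=2^{J+1}-1 .$$

Fix $b\ge1$ and $N=2^b$, and identify $i\in\{0,\dots,N-1\}$ with its binary expansion $i_1\cdots i_b$. A *record* is a string $i\sigma$ with $\sigma\in\{0,1\}$. A *block* $w$ is a concatenation of zero or more records. Its *content* is the vector $\kappa(w)$ in which $\kappa_i(w)$ counts the records equal to $i1$.

A *linear system of order $d$* consists of vectors $\mathbf a,\mathbf c\in\mathbb R^d$ and $d\times d$ matrices $\mathbf M_0$ and $\mathbf B_{e,\sigma}$ such that
$$\mathbf M(w)=\mathbf M_0+\sum_i\kappa_i(w)\,\mathbf B_{1,i_1}\cdots\mathbf B_{b,i_b}$$
is invertible for every block $w$. Its *value* is $g(w)=\mathbf a^\top\mathbf M(w)^{-1}\mathbf c$.

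A string is *well formed* if it equals $w_1\#\cdots\#w_K$ for blocks $w_1,\dots,w_K$. A *break* is an index $j$ with $\kappa(w_j)\ne\kappa(w_{j+1})$. Our data will consist of strings $w\#\cdots\#w$ labeled by $g(w)$.

### 3.1 The Newton Tree

We define a matrix $\boldsymbol\Phi$ recursively on sequences of $2^{j+1}-1$ blocks. For one block, $\boldsymbol\Phi(w)=\mathbf M(w)^{-1}$. For a longer sequence with middle block $w$ and halves $U$ and $V$,
$$\boldsymbol\Phi(U,w,V)=\boldsymbol\Phi(U)+\boldsymbol\Phi(V)-\boldsymbol\Phi(U)\,\mathbf M(w)\,\boldsymbol\Phi(V).\tag{1}$$
On a well-formed string the recursion is a binary tree of depth $J$, and its leaves are the blocks in odd positions. For odd $j$, let $\boldsymbol\Phi^{(j)}$ be the result of replacing the leaf value $\mathbf M(w_j)^{-1}$ by zero.

**Lemma 2** *Consider a sequence of $2^{J+1}-1$ blocks, $J\geq 0$. If it has no break, then $\boldsymbol\Phi=\mathbf M(w_1)^{-1}$. If it has fewer than $J$ breaks, then $\boldsymbol\Phi^{(j)}=\boldsymbol\Phi$ for every odd $j$.*

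*Proof.* The first claim follows from (1) by induction. The second is vacuous for $J=0$. For $J\ge1$, suppose that leaf $j$ lies in $U$; the other case is symmetric. Then
$$\boldsymbol\Phi-\boldsymbol\Phi^{(j)}=\bigl(\boldsymbol\Phi(U)-\boldsymbol\Phi^{(j)}(U)\bigr)\bigl(\mathbf I-\mathbf M(w)\boldsymbol\Phi(V)\bigr).$$
If $(w,V)$ has no break, the second factor vanishes by the first claim. Otherwise $U$ has fewer than $J-1$ breaks, and the first factor vanishes by induction. $\square$

An entry of a Hankel matrix cuts a string in one place. An inversion lying entirely on one side of the cut costs nothing in rank. When there are few breaks, Lemma 2 lets us omit the one inversion that the cut passes through.

### 3.2 Fingerprints

A *random fingerprint* is obtained by drawing a uniform prime $p\in(q,2q]$ and a uniform $\xi\in\mathbb F_p^b$, and setting
$$\phi(w)=\sum_i\kappa_i(w)\,\xi_1^{i_1}\cdots\xi_b^{i_b}\in\mathbb F_p .$$
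Given fingerprints $\phi_1,\dots,\phi_{K-1}$, define on well-formed strings
$$\chi(x)=\prod_{j<K}\mathbb 1\bigl[\phi_j(w_j)=\phi_j(w_{j+1})\bigr].$$

**Lemma 3** *Suppose that $3J\ln(2q)+b<\sqrt q$ and that $\mathcal B$ has size at most $q^{J/2}$. Then the fingerprints can be chosen so that $\chi(x)=0$ for every well-formed $x\in\mathcal{PS}$ with at least $J$ breaks.*

With this choice, our completion is
$$h(x)=\begin{cases}\chi(x)\,\mathbf a^\top\boldsymbol\Phi(x)\,\mathbf c&\text{if $x$ is well formed,}\\0&\text{otherwise.}\end{cases}\tag{2}$$

## 4 Bounds on the Size of the Basis

In Theorems 4 and 5 and Corollary 6, $J$ is any integer larger than an absolute constant, $q=2^J$, and $\gamma$ is any integer with $7\le\gamma\le J$. Our main result is the following.

**Theorem 4** *There is a sample $Z$ of $m=q^{4\gamma+7}$ distinct strings over three letters, of a common length at most $m$ and with rational labels in $(1/2,1]$, such that:*

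1. *every layered automaton of width at most $q^\gamma$ reproduces exactly at most a fraction $3/q$ of the labels;*
2. *$\operatorname{rank}_{\mathcal B}(Z)\le q^6$ for every basis $\mathcal B$ of size at most $q^{J/2}$.*

Since $q^\gamma\ge m^{1/5}$, every WFA fitting $Z$ has more than $m^{1/5}$ states. The two regimes mentioned in the introduction are obtained as follows.

- For fixed $\gamma$ with $6/(4\gamma+7)\le\varepsilon$, the rank is at most $m^\varepsilon$ on all bases of size at most $m^{c\log m}$, where $c=1/(2(4\gamma+7)^2)$.
- For fixed $C\ge1$ and $\gamma=\lfloor J/(10C)\rfloor$, the rank is $2^{O(\sqrt{\log m})}$ on all bases of size at most $m^C$, once $J$ is large.

The errors forced by Theorem 4 may be numerically small. The next theorem gives large errors in the absolute loss used in [3], with a deterministic target.

**Theorem 5** *There is a distribution $\mathcal D$ over strings on three letters, of a common length at most $q^3$, with labels in $\{-1,1\}$ computed by a deterministic automaton with at most $n=q^{20\gamma+3}$ states, such that:*

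1. *every layered automaton $f$ of width at most $q^\gamma$ has $\mathbb E_{\mathcal D}|f(x)-y|\ge1-3/q$;*
2. *$\operatorname{rank}_{\mathcal B}(Z)\le q^7$ for every sample $Z$ from the support of $\mathcal D$ and every basis $\mathcal B$ of size at most $q^{J/2}$.*

Lemma 1 turns these statements into a lower bound for learning.

**Corollary 6** *Consider an algorithm that chooses a basis of size at most $q^{J/2}$ in any way, computes a completion whose rank is at most $q^{\gamma-7}$ times the minimum, and returns any read-out $f$ of it. On the sample of Theorem 4, $f$ reproduces exactly at most a fraction $3/q$ of the training labels. On every sample from the distribution of Theorem 5, $\mathbb E_{\mathcal D}|f(x)-y|\ge1-3/q$.*

For comparison, the zero function has loss 1 under $\mathcal D$. A consistent deterministic automaton with at most $n$ states reaches any fixed accuracy from $O(n\log n)$ examples, because there are only $n^{O(n)}$ such automata.

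The corollary has two limitations. Its loss bound concerns $f$ itself, whereas the generalization bound of [3] concerns $f$ truncated to the range of the labels. It also says nothing about completions whose rank is far above the minimum, which Schatten-norm regularization may return.

Both theorems come from comparing two lemmas. The first says that completions can solve linear systems.

**Lemma 7** *Let $g$ be the value of a linear system of order $d$. Under the hypotheses of Lemma 3, the function (2) satisfies $h(w\#\cdots\#w)=g(w)$ for every block $w$, and its Hankel matrix on $\mathcal B$ has rank at most $32(b+1)(J+4)\,d\,q^5$.*

The second limits what an automaton can do with $K$ copies of a block. It is the standard bound for branching programs that make several passes in the same order (see [2]). Fix $\ell<N$. For $\mu\in\{0,1\}^\ell$ and $\zeta\in\{0,1\}^{N-\ell}$, let $w$ be the block that lists the indices $0,\dots,N-1$ in order, each followed by the corresponding bit of $(\mu,\zeta)$. We write $x(\mu,\zeta)=w\#\cdots\#w$, with $K$ copies, and $g(\mu,\zeta)=g(w)$.

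**Lemma 8** *If $f$ is a layered automaton of width $s$, then $f(x(\mu,\zeta))=\Pi_\mu(\mathbf C(\zeta))$, where $\mathbf C(\zeta)$ is a $K$-tuple of $s\times s$ matrices and $\Pi_\mu$ is a $K$-linear form. In particular, as a matrix indexed by $(\mu,\zeta)$, it has rank at most $s^{2K}$.*

For Theorem 5 we take $g$ to be the inner product modulo 2. Theorem 4 needs more care, since a matrix of rank above $s^{2K}$ is far too large to serve as the sample. We take $g$ to be a Cauchy matrix, show that narrow automata miss almost all of its entries, and then sample.

The basis size in Theorem 4 is optimal up to the constant in the exponent, when $\gamma$ is fixed. This follows by adapting the dimension-tree argument for cross interpolation of tensors [13, 17].

**Proposition 9** *For every set $T$ of $m\ge2$ strings of length at most $L$, with $L\ge2$, there is a basis of size $k\,m^{O(\log L)}$ with $T\subseteq\mathcal{PS}$ on which every Hankel matrix has a read-out that agrees with it on $T$. Hence every labeling $Z$ of $T$ is fitted by a layered automaton of width $\max\{1,\operatorname{rank}_{\mathcal B}(Z)\}$.*

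Finally, Lemma 7 has a counterpart in the opposite direction: a low-rank completion on the prefixes and suffixes of a sample always computes the labels through a linear system. In the spirit of descriptor systems [12], let a *relational automaton of dimension $r$* consist of $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^r$ and linear subspaces $\mathcal R_a\subseteq\mathbb R^r\times\mathbb R^r$. It *outputs* $y$ on $x_1\cdots x_t$ if the system
$$\mathbf z_0=\boldsymbol\alpha,\qquad(\mathbf z_{j-1},\mathbf z_j)\in\mathcal R_{x_j}\quad(1\le j\le t)\tag{3}$$
is solvable and every solution has $\boldsymbol\beta^\top\mathbf z_t=y$.

**Proposition 10** *Let $\mathcal P'$ and $\mathcal S$ be the sets of prefixes and suffixes of the strings in $Z$. Any completion of rank at most $r$, with $r\ge1$, yields a relational automaton of dimension $r$ that outputs every label of $Z$.*

*Suppose moreover that $Z$ consists of $m\ge2$ independent examples from a distribution on $\Sigma^{\le L}$, labeled by a WFA with $n$ states. Take a completion of minimum rank and $r=n$. With probability at least $1-\delta$, the resulting automaton fails to output the label of a new example with probability*
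$$O\left(\sqrt{\frac{kn^2\log(mnL)+\log(1/\delta)}{m}}\right).$$

This proposition needs no spectral gap. It is a statistical statement, and does not provide an efficient way to minimize the rank.

## 5 Conclusion

Minimum Hankel rank can be much smaller than the size of every automaton that fits a sample, on all bases up to a quasi-polynomial size. Making the completion step of [3] an exact rank minimizer therefore does not give a general method for fitting weighted automata on polynomial bases. Three questions remain open: whether Theorem 5 holds for truncated predictions, whether a similar bound holds for nuclear-norm completion on arbitrary bases, and whether Proposition 9 holds with the number of states of a WFA in place of width.

## A Counting and Approximation Tools

We collect the known results used below. The *zero pattern* of a list of polynomials at a point is the set of those that vanish there.

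**Lemma 11 ([16])** *A list of $M$ polynomials of degree at most $\Delta$ in $D$ variables has at most $\binom{M\Delta+D}{D}\le(M\Delta+1)^D$ zero patterns.*

**Lemma 12 ([21])** *Suppose that a family of events cuts out at most $\Gamma$ subsets of any $2m$ points, and let $m\ge2/\eta^2$. Except with probability $4\Gamma e^{-m\eta^2/8}$, the frequency of every event in $m$ independent draws is within $\eta$ of its probability.*

We also use four classical facts.

- For $q\ge2$, the interval $(q,2q]$ contains more than $q/(3\ln(2q))$ primes [7].
- A nonzero polynomial of degree at most $b$ over $\mathbb F_p$ vanishes at a uniform point with probability at most $b/p$ [19].
- A square Cauchy matrix $1/(a_i+b_j)$, with distinct $a_i$, distinct $b_j$ and positive denominators, is nonsingular.
- Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1 (Auerbach's lemma).

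## B Proofs of the Lower Bounds

All implied constants are absolute. In particular, they do not depend on $\gamma\le J$.

*Proof of Lemma 3.* Draw the fingerprints independently. Let $j$ be a break of a well-formed $x\in\mathcal{PS}$. Some coordinate of $\kappa(w_j)-\kappa(w_{j+1})$ is a nonzero integer of absolute value at most $|x|\le q^{J/2}$. It has fewer than $J$ prime factors larger than $q$, so the prime of $\phi_j$ divides it with probability at most $3J\ln(2q)/q$.

If the prime does not divide it, then $\phi_j(w_j)-\phi_j(w_{j+1})$ is a nonzero polynomial in $\xi$ of degree at most $b$. The test at $j$ therefore passes with probability at most $(3J\ln(2q)+b)/q<q^{-1/2}$.

By independence, a string with at least $J$ breaks has $\chi(x)=1$ with probability less than $q^{-J/2}$. Since $|\mathcal{PS}|\le q^{J/2}$, a union bound finishes the proof. $\square$

*Proof of Lemma 7.* A string without breaks passes every test, so the first claim follows from Lemma 2.

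To bound the rank, we group the rows. A prefix $u$ has *type* $(j,e)$, where $1\le j\le K$ and $0\le e\le b$, if
$$u=w_1\#\cdots\#w_{j-1}\#w'r'$$
for blocks $w_1,\dots,w_{j-1},w'$ and a binary string $r'$ of length $e$. Rows without a type are zero. For $u$ of type $(j,e)$, the string $uv$ is well formed exactly when
$$v=r''w''\#w_{j+1}\#\cdots\#w_K ,$$
where $w'',w_{j+1},\dots,w_K$ are blocks, and $r''$ is empty if $e=0$ and binary of length $b+1-e$ otherwise. This set of columns depends only on the type.

Fix a type and restrict to these rows and columns. Put $\boldsymbol\Psi=\boldsymbol\Phi^{(j)}$ if $j$ is odd, and $\boldsymbol\Psi=\boldsymbol\Phi$ if $j$ is even. Whenever $\chi(uv)\ne0$, Lemma 3 shows that $uv$ has fewer than $J$ breaks. Lemma 2 then gives
$$h(uv)=\chi(uv)\cdot\mathbf a^\top\boldsymbol\Psi(uv)\,\mathbf c\tag{4}$$
throughout the submatrix. We bound the ranks of the two factors separately.

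*The factor $\chi$.* Each test that does not involve $w_j$ depends on $u$ alone or on $v$ alone. The remaining tests have indices $t\in\{j-1,j\}\cap[1,K-1]$. For these,
$$\phi_t(w_j)=\phi_t(w')+\lambda_t(r')\lambda'_t(r'')+\phi_t(w''),$$
because the contribution of a record is a product over its symbols. The middle term is absent if $e=0$. A nonzero row of $\chi(uv)$ is thus determined by at most four field elements:
$$\phi_{j-1}(w')-\phi_{j-1}(w_{j-1}),\qquad\lambda_{j-1}(r'),\qquad\phi_j(w'),\qquad\lambda_j(r').$$
There are at most $(2q)^4$ distinct nonzero rows, so the rank is at most $16q^4$.

*The factor $\mathbf a^\top\boldsymbol\Psi\mathbf c$.* Say that a $d\times d$ matrix function of $(u,v)$ has *inner dimension* at most $\rho$ if it equals $\mathbf X(u)\mathbf Y(v)$, with $\mathbf X(u)$ of size $d\times\rho$ and $\mathbf Y(v)$ of size $\rho\times d$. A function of $u$ alone or of $v$ alone has inner dimension at most $d$. Inner dimension is subadditive. It does not increase under left multiplication by a function of $u$ or right multiplication by a function of $v$.

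Set $\mathbf B_{b+1,\sigma}=\sigma\mathbf I$, so that each record contributes to $\mathbf M$ a product with one factor per symbol. Then
$$\mathbf M(w_j)=\mathbf M(w')+\mathbf X(r')\mathbf Y(r'')+\bigl(\mathbf M(w'')-\mathbf M_0\bigr)$$
for $d\times d$ matrices $\mathbf X(r')$ and $\mathbf Y(r'')$, with the middle term again absent if $e=0$. So $\mathbf M(w_j)$ has inner dimension at most $3d$.

If $j$ is even, (1) shows that the node with middle block $w_j$ has inner dimension at most $5d$. This node has at most $J-1$ proper ancestors. If $j$ is odd, the leaf has value zero and $J$ proper ancestors.

Consider an ancestor $(U,w,V)$, and let $\mathbf W$ be the value of its child containing block $j$. According to whether that child is $U$ or $V$, the value of the ancestor is
$$\mathbf W\bigl(\mathbf I-\mathbf M(w)\boldsymbol\Phi(V)\bigr)+\boldsymbol\Phi(V)\qquad\text{or}\qquad\bigl(\mathbf I-\boldsymbol\Phi(U)\mathbf M(w)\bigr)\mathbf W+\boldsymbol\Phi(U).$$
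Apart from $\mathbf W$, everything in the first expression depends on $v$ alone, and everything in the second on $u$ alone. Each ancestor therefore adds at most $d$ to the inner dimension. Hence the matrix $\mathbf a^\top\boldsymbol\Psi(uv)\mathbf c$ has rank at most $(J+4)d$.

Rank is submultiplicative under entrywise products, so (4) has rank at most $16q^4(J+4)d$. Summing over the $K(b+1)<2q(b+1)$ types gives the bound. $\square$

*Proof of Lemma 8.* The string $x(\mu,\zeta)$ splits at fixed positions into $2K$ segments that depend alternately on $\mu$ alone and on $\zeta$ alone. Multiply the transition matrices within each segment, and let $\mathbf C(\zeta)$ list the $K$ products that depend on $\zeta$. The output is linear in each of them. It is therefore a linear combination, with coefficients depending on $\mu$, of $s^{2K}$ products of their entries. $\square$

*Proof of Theorem 4.* Put
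$$s=q^\gamma,\qquad N=s^2q^3,\qquad \ell=(2K\gamma+1)J,\qquad R=s^{2K}=2^\ell/q .$$
Then $b\le5J^2$ and $\ell=O(qJ^2)$. Let
$$g(w)=\Bigl(1+\sum_i\kappa_i(w)\,2^{-1-i}\Bigr)^{-1}.$$
This is the value of a linear system of order 1, since $2^{-1-i}=\frac12\prod_{e=1}^b2^{-2^{b-e}i_e}$. The sample will consist of strings $x(\mu,\zeta)$ with labels $g(\mu,\zeta)\in(1/2,1]$.

For large $J$, Lemma 7 applies to every basis of size at most $q^{J/2}$. It gives a completion of any such sample with rank $O(J^3q^5)\le q^6$. This proves part 2.

For part 1, we first consider all pairs $(\mu,\zeta)$. We have
$$g(\mu,\zeta)=\frac1{1+\theta(\mu)+\theta'(\zeta)},$$
where $\theta$ and $\theta'$ are injective and nonnegative. Every square submatrix of $g$ is therefore nonsingular.

Fix a layered automaton $f$ of width $s$, padding with zeros if it is narrower. Let $E_\zeta$ be the set of $\mu$ with $f(x(\mu,\zeta))=g(\mu,\zeta)$. By Lemma 8, $E_\zeta$ is the zero pattern of the $2^\ell$ polynomials
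$$(\mathbf C,\vartheta)\mapsto\Pi_\mu(\mathbf C)\bigl(1+\theta(\mu)+\vartheta\bigr)-1$$
at the point $(\mathbf C(\zeta),\theta'(\zeta))$. By Lemma 11, the number of distinct sets $E_\zeta$ is at most
$$Q=\bigl(2^\ell(K+1)+1\bigr)^{Ks^2+1}=2^{O(s^2q^2J^2)}.$$

A set with more than $R$ elements can equal $E_\zeta$ for at most $R$ values of $\zeta$. Otherwise the matrix of $f$, which has rank at most $R$, would contain a nonsingular submatrix of order $R+1$. The fraction of pairs on which $f$ is exact is thus at most
$$\frac R{2^\ell}+\frac{RQ}{2^{N-\ell}}\le\frac1q+2^{O(s^2q^2J^2)-s^2q^3}\le\frac2q .\tag{5}$$

Now draw $m=s^4q^7$ pairs independently and uniformly. The strings have length
$$L=K\bigl(N(b+1)+1\bigr)-1=O(s^2q^4J^2)\le m .$$
On strings of this length, a layered automaton of width $s$ has $D=3Ls^2+2s$ parameters, and its output on each string is a polynomial of degree $L+2$ in them. By Lemma 11, the events "$f$ is exact" cut out at most
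$$\Gamma=\bigl(2m(L+2)+1\bigr)^D=e^{O(s^4q^4J^4)}$$
subsets of any $2m$ examples.

Apply Lemma 12 with $\eta=1/q$. Its failure probability is at most $4\Gamma e^{-s^4q^5/8}=o(1)$. The probability of a repeated pair is at most $m^22^{-N}=o(1)$. By (5), some sample of $m$ distinct strings therefore has the property that every $f$ is exact on at most a fraction $3/q$ of it. $\square$

*Proof of Theorem 5.* Let $\ell$ be the power of two in $[10\gamma JK,\,20\gamma JK)$, and let $N=2\ell$. Then $N=O(qJ^2)$ and $b=O(J)$, and the strings $x(\mu,\zeta)$ have length $L=O(q^2J^3)\le q^3$. Under $\mathcal D$, the pair $(\mu,\zeta)$ is uniform and the label of $x(\mu,\zeta)$ is $(-1)^{\mu\cdot\zeta}$.

*The target.* Divide the $\ell$ coordinates into $K$ groups of size at most $20\gamma J$. While reading the $j$th block, a deterministic automaton stores the bits of $\mu$ in group $j$ and adds their products with the matching bits of $\zeta$ to a parity bit. Including a position counter, it has at most $2(L+1)q^{20\gamma}\le q^{20\gamma+3}$ states.

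*The completion.* Consider the acyclic graph with vertices $v_0,\dots,v_\ell,u_1,\dots,u_\ell$ and the following edges for each $1\le t\le\ell$:

- $v_{t-1}\to v_t$, of weight 1;
- $v_{t-1}\to u_t$, of weight $-2\kappa_{t-1}(w)$;
- $u_t\to v_t$, of weight $\kappa_{\ell+t-1}(w)$.

Let $\mathbf M(w)$ be the identity minus the weighted adjacency matrix. It is invertible because the graph is acyclic. The $(v_0,v_\ell)$ entry of its inverse is the total weight of the paths from $v_0$ to $v_\ell$. On the blocks occurring under $\mathcal D$, this is $\prod_t(1-2\mu_t\zeta_t)=(-1)^{\mu\cdot\zeta}$.

We check the required product form. The coefficient $\mathbf E_i$ of $\kappa_i$ in $\mathbf M$ has a single nonzero column, and these columns are different for different $i$. Let $\mathbf E=\sum_i\mathbf E_i$, and let $\mathbf D_{e,\sigma}$ be the diagonal projection onto the columns of those $i$ with $i_e=\sigma$. Then $\mathbf E_i=(\mathbf E\mathbf D_{1,i_1})\mathbf D_{2,i_2}\cdots\mathbf D_{b,i_b}$.

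The labels are thus the values $g$ of a linear system of order $N+1$. Lemma 7 gives a completion of rank $O(J^4q^6)\le q^7$, which proves part 2.

*The loss.* Let $f$ have width at most $q^\gamma$, and put $F(\mu,\zeta)=f(x(\mu,\zeta))$. By Lemma 8, $F$ has rank at most $R=q^{2K\gamma}$. We may assume $\mathbb E|F-g|\le1$, so that $\mathbb E|F|\le2$.

Apply Auerbach's lemma to the row space of $F$ with the norm $\mathbb E_\zeta|\cdot|$. It gives an expansion $F(\mu,\zeta)=\sum_tc_t(\mu)\psi_t(\zeta)$ with at most $R$ terms, in which
$$\mathbb E|\psi_t|=1,\qquad|c_t(\mu)|\le\mathbb E_\zeta|F(\mu,\zeta)| .$$
Let
$$A=\{\mu:\mathbb E_\zeta|F(\mu,\zeta)|\le2q\},\qquad B=\Bigl\{\zeta:\sum_t|\psi_t(\zeta)|\le qR\Bigr\}.$$
By Markov's inequality, each set has probability at least $1-1/q$.

The Hadamard matrix $g$ has operator norm $2^{\ell/2}$. Hence $|\mathbb E[c(\mu)\psi(\zeta)g]|\le2^{-\ell/2}\|c\|_\infty\|\psi\|_\infty$ for all functions $c$ and $\psi$. Applying this to each term gives
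$$\bigl|\mathbb E[\mathbb 1_{A\times B}\,Fg]\bigr|\le R\cdot2q\cdot qR\cdot2^{-\ell/2}\le2q^{2-K\gamma}\le\frac1q .$$
Since $g=\pm1$, we have $|F-g|\ge1-Fg$ pointwise. Therefore
$$\mathbb E|F-g|\ge\mathbb E\bigl[\mathbb 1_{A\times B}(1-Fg)\bigr]\ge1-\frac3q .\qquad\square$$

## C Proofs of the Upper Bounds

*Proof of Proposition 9.* Write each $x\in T$ as $x_1\cdots x_L$, with $x_t=\epsilon$ for $t>|x|$, and let $T_{i,j}=\{x_{i+1}\cdots x_j:x\in T\}$. Put $\mathcal P_0=\mathcal S_L=\{\epsilon\}$. Starting from $(0,L)$, recursively split each interval $(i,j)$ with $j-i\ge2$ at $t=\lfloor(i+j)/2\rfloor$, and define
$$\mathcal P_t=\mathcal P_i\,T_{i,t},\qquad\mathcal S_t=T_{t,j}\,\mathcal S_j .$$
Each of these sets has at most $m^{\lceil\log L\rceil}$ strings, all of length at most $L$. Taking $\mathcal P'=\bigcup_t\mathcal P_t$ and $\mathcal S=\bigcup_t\mathcal S_t$ gives a basis of size $k\,m^{O(\log L)}$. The first split shows that $T\subseteq\mathcal{PS}$.

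Let $\mathbf H$ be a Hankel matrix on this basis, and let $\mathbf Q_t$ be the submatrix of $\mathbf H_\epsilon$ on $\mathcal P_t\times\mathcal S_t$. Fix $x\in T$. For each interval $(i,j)$ of the recursion, define
$$\mathbf X_{i,j}(u,v)=h(u\,x_{i+1}\cdots x_j\,v),\qquad u\in\mathcal P_i,\ v\in\mathcal S_j .$$
Suppose that $(i,j)$ is split at $t$. Let $\mathbf E$ select the rows $ux_{i+1}\cdots x_t$ of $\mathbf Q_t$, and let $\mathbf F$ select its columns $x_{t+1}\cdots x_jv$. Then $\mathbf X_{i,t}=\mathbf E\mathbf Q_t$ and $\mathbf X_{t,j}=\mathbf Q_t\mathbf F$, so
$$\mathbf X_{i,j}=\mathbf E\mathbf Q_t\mathbf F=\mathbf E\mathbf Q_t\mathbf Q_t^+\mathbf Q_t\mathbf F=\mathbf X_{i,t}\mathbf Q_t^+\mathbf X_{t,j}.$$
Expanding from the root gives
$$h(x)=\mathbf X_{0,1}\mathbf Q_1^+\mathbf X_{1,2}\cdots\mathbf Q_{L-1}^+\mathbf X_{L-1,L},$$
where $\mathbf X_{t-1,t}$ is the submatrix of $\mathbf H_{x_t}$ on $\mathcal P_{t-1}\times\mathcal S_t$.

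This is a read-out. Take $\mathbf G_t$ to be $\mathbf Q_t^+$ padded with zeros, take $\mathbf p$ and $\mathbf g_L$ to be the coordinate vectors of $\epsilon$, put $\mathbf g_t=\mathbf G_t\mathbf H_\epsilon\mathbf g_{t+1}$ for $1\le t<L$, and set $f(\epsilon)=h(\epsilon)$. The last claim follows from Lemma 1. $\square$

*Proof of Proposition 10.* Factor the completion as $\mathbf H(u,v)=\mathbf p_u^\top\mathbf s_v$ with vectors in $\mathbb R^r$. Put $\boldsymbol\alpha=\mathbf p_\epsilon$, $\boldsymbol\beta=\mathbf s_\epsilon$, and
$$\mathcal R_a=\operatorname{span}\{(\mathbf p_u,\mathbf p_{ua}):u\in\mathcal P'\}.$$
For a sample string $x=x_1\cdots x_t$, the vectors $\mathbf z_j=\mathbf p_{x_1\cdots x_j}$ solve (3).

If $av\in\mathcal S$, then every $(\mathbf z,\mathbf z')\in\mathcal R_a$ satisfies $\mathbf z^\top\mathbf s_{av}=\mathbf z'^\top\mathbf s_v$, because both sides equal $h(uav)$ on the spanning pair indexed by $u$. For any solution of (3), the number $\mathbf z_j^\top\mathbf s_{x_{j+1}\cdots x_t}$ is therefore independent of $j$. Comparing $j=0$ with $j=t$ gives $\boldsymbol\beta^\top\mathbf z_t=h(x)$, which proves the first claim.

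If the labels come from a WFA with $n$ states, the minimum rank is at most $n$. We obtain a relational automaton of dimension $n$ with no training error. Describe each $\mathcal R_a$ as the kernel of a $2n\times2n$ matrix, so that all such automata are described by $O(kn^2)$ real parameters.

Whether the automaton outputs $y$ on $x$ is determined by the ranks of three matrices: the coefficient matrix of (3), its augmented matrix, and the augmented matrix with the equation $\boldsymbol\beta^\top\mathbf z_t=y$ added. Each has $O(nL)$ columns and entries that are affine in the parameters. The rank of a real matrix $\mathbf X$ is determined by which coefficients of the characteristic polynomial of $\mathbf X^\top\mathbf X$ vanish.

Correctness on one example is thus determined by the zero pattern of $O(nL)$ polynomials of degree $O(nL)$. By Lemma 11, the error events cut out at most $(mnL)^{O(kn^2)}$ subsets of any $2m$ examples. Lemma 12 now gives the stated bound. $\square$
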